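# Finding any significant correlation in a database: can exhaustive search be beaten?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jermaine asked whether correlation search becomes tractable when the attribute values in a pattern have frequency at most a fixed α < 1 and the pattern must have a minimum expected support. If the expected count must be at least five, exhaustive search takes time $n^{O(\log n)}$ on a database with $n$ tuples and at most $n$ attributes. We show that this is nearly the best possible, even for very coarse approximation. Assuming the randomized Exponential Time Hypothesis (ETH), for all fixed ε, γ > 0, time $n^{(\log n)^{1-\gamma}}$ does not suffice to distinguish two kinds of database. In the first, a pattern expected between 5 and 20 times occurs $n^{1-\varepsilon}$ times. In the second, every pattern expected at least five times is within a polylogarithmic number of standard deviations of its expectation. Under the same assumption, lift and the loglikelihood ratio cannot be approximated within $n^{1-\varepsilon}$ in that time, nor χ² within $n^{2-\varepsilon}$. The underlying reduction is deterministic. It also gives a nearly tight ETH lower bound for approximating the parameterized minimum distance of a binary code within any constant factor.

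## 1. Introduction

Suppose that a retailer has recorded 10,485,760 market baskets, and consider twenty items that each appear in half of them. If purchases were independent, about ten baskets would contain all twenty items. Here are two possible outcomes.

| | Expected | Observed | Lift | One-cell χ² |
|---|---|---|---|---|
| First database | 10 | 14 | 1.4 | 1.6 |
| Second database | 10 | 1,000,000 | 100,000 | about $10^{11}$ |

Any sensible measure ignores the first outcome and reports the second. Now suppose that we are not told which items to examine. We are promised that either the database contains a pattern as extreme as the second, or all of its patterns with a reasonable expected count are about as unremarkable as the first. This paper shows that, under a standard complexity assumption, deciding which is the case takes nearly as long as trying every pattern.

### 1.1. The case left open

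Jermaine [1] studied the search for patterns whose observed support exceeds the support predicted by independence. He gave NP-hardness results for several scores. He also observed that lift and χ² can be maximized over itemsets in quasipolynomial time if every item has frequency at most a fixed α < 1.

Unconstrained lift tends to select a single long transaction. One remedy proposed in [1], the function $f_{RatAndMinP}$, discards patterns whose expected support is below a threshold *MinP*. Theorem 4.5 of [1] states that the resulting search is NP-hard, but the proof needs frequencies that tend to 1. Section 4 of [1] closes by leaving open whether the search is efficient for fixed α.

Section 5.1 of [1] supplies a natural threshold: the χ² test is conventionally trusted only when expected counts are at least five. We take $MinP=5/n$ as our main case.

### 1.2. Foundational questions

With α fixed and $MinP=5/n$, only patterns of logarithmic length qualify. The problem is therefore not NP-hard unless NP has quasipolynomial algorithms. Three questions remain. Can exhaustive search be improved substantially? Does it help to accept an approximate answer? Does it help to change the score? Under randomized ETH, one family of databases answers all three negatively.

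### 1.3. Related work

The inapproximability result of [1] concerns a simplified score, $f_{Quad}$, which is a weighted form of maximum edge biclique. Manurangsi [3] proved nearly linear inapproximability for maximum edge biclique, assuming the Small Set Expansion Hypothesis and NP ⊄ BPP. Such results do not control how far support deviates from expectation. Closer in spirit is the work of Alon et al. [4], who showed that testing almost $k$-wise independence takes superpolynomial time under the average-case hidden clique assumption.

The closest worst-case results concern the minimum distance problem, which asks whether some $k$ of a list of binary vectors are linearly dependent.

- Approximating it within any constant is W[1]-hard, under randomized reductions [5,6] and more recently under deterministic ones [8].
- Bennett et al. [6] obtained a running-time exponent $\Omega(k)$ for factors below 4/3 under randomized Gap-ETH. Their randomized reduction also transfers the ETH bounds for nearest codeword [9,10] to small constant factors.
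- Larger factors are reached by tensoring, which raises $k$ to a power. Li, Lin and Liu [7] obtain exponent $k^c$ under randomized ETH, where $c>0$ depends on the factor.

A single dependency among the attributes of a pattern only doubles its support. For a gap of $n^{1-\varepsilon}$ we need nearly as many independent dependencies as there are attributes. To our knowledge, hardness of this stronger form has not appeared in the literature, nor has exponent $k^{1-\gamma}$ for every constant factor.

Our proof borrows several ideas.

- Turning the edges of a graph into vectors, with a code at each vertex, is Tanner's construction [12]. It is used for minimum distance in [5].
- Routing and arithmetization follow [17,18], with vector-valued polynomials as in [11].
- Lemma A.2 adapts the lossless expanders of Kalev and Ta-Shma [13] to characteristic two and several variables.
- Taking directions from a subfield is due to Moshkovitz and Raz [14].
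- Lemma A.4 uses the transitivity argument of Raz and Safra [15]; see also [16] for axis-parallel tests.

We prove the versions that we need.

### 1.4. Paper organization and contributions

Section 2 fixes notation. Section 3 gives the main lower bound and resolves the open case of [1] under ETH. Section 4 treats χ² and the loglikelihood ratio. Section 5 states the linear-algebraic theorem behind these results, along with its consequence for codes. Section 6 concludes. All proofs are in Appendix A.

## 2. Notation

A database has $n$ tuples and $p$ binary attributes, none of them constant.

**Definition 1.** A *subcube* ς prescribes values for $D(\varsigma)$ of the attributes. It is *restricted* if all prescribed values are 1. The number of matching tuples is $Obs(\varsigma)$. The product of the observed frequencies of the prescribed values is $P(\varsigma)$, and $Ex(\varsigma)=nP(\varsigma)$.

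**Definition 2.** An *α-subcube* is one whose prescribed values all have frequency at most α. A subcube is *valid* if $Ex(\varsigma)\ge5$.

**Definition 3.** With the convention $0\ln0=0$, the three scores of a subcube are

$$Lift=\frac{Obs}{Ex},\qquad Chi=\frac{(Obs-Ex)^2}{Ex},\qquad Lik=Obs\ln\frac{Obs}{Ex}+(n-Obs)\ln\frac{n-Obs}{n-Ex}.$$

These correspond to $f_{Rat}$, $f_{ChiSquare}$ and $f_{Lik}$ in [1]. An algorithm *approximates* a maximum within a factor ρ if it outputs a number between the maximum divided by ρ and the maximum.

**Definition 4.** A database is *quiet* if every valid subcube, restricted or not, satisfies

$$|Obs(\varsigma)-Ex(\varsigma)|\le(\ln n)^2\sqrt{Ex(\varsigma)}.$$

ETH asserts that for some $c>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $v$ clauses in time $O(2^{cv})$. Counting clauses in place of variables is justified by the sparsification lemma [2]. *Randomized ETH* is the same assertion for bounded-error algorithms.

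## 3. Search with a minimum expected support

We begin with what can be done easily.

**Observation 3.1.** *For fixed α < 1 and $p\le n$, any of the three scores can be maximized over valid α-subcubes in time $n^{O(\log n)}$. The maximum lift over these subcubes lies between 1 and $n/5$.*

Our main result leaves little room to improve on this.

**Theorem 3.2.** *Fix $\alpha,\varepsilon,\gamma\in(0,1)$ and assume randomized ETH. No bounded-error algorithm running in time $n^{(\log n)^{1-\gamma}}$ distinguishes the following two cases, even when $p\le n^\varepsilon$.*

*(a) Some restricted α-subcube has $5\le Ex\le20$ and $Obs\ge n^{1-\varepsilon}$.*

*(b) The database is quiet.*

The theorem mentions no score. It applies to the search among valid subcubes under every correlation function that accepts the subcube in (a) and accepts no valid subcube of a quiet database. For lift it gives the following.

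**Corollary 3.3.** *Under the assumptions of Theorem 3.2, time $n^{(\log n)^{1-\gamma}}$ does not suffice to approximate the maximum lift of a valid α-subcube within $n^{1-\varepsilon}$. This holds whether or not the search is limited to restricted subcubes.*

Thus the trivial factor $n/5$ cannot be improved by any fixed power of $n$ without nearly the running time of exhaustive search.

For larger thresholds, ordinary ETH suffices. A subcube with $P\ge MinP$ has lift at most $1/MinP$, so the gap below is again nearly the largest possible.

**Theorem 3.4.** *Fix $\alpha,\gamma\in(0,1)$ and $0<\varepsilon<\theta<1/2$, and assume ETH. Consider the maximum lift over α-subcubes with $P\ge n^{-\theta}$. No deterministic algorithm running in time $n^{(\log n)^{1-\gamma}}$ distinguishes a maximum of at least $n^{\theta-\varepsilon}$ from a maximum of at most $1+\varepsilon$, even when $p\le n^\varepsilon$.*

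In particular, under ETH the search based on $f_{RatAndMinP}$ has no polynomial-time algorithm for any fixed α. This answers the question of [1].

## 4. The χ² test and the loglikelihood ratio

On valid subcubes, $Chi$ is at most $n^2/5$ and $Lik$ is at most $n\ln n$. The gaps that we obtain cover almost all of these ranges.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, time $n^{(\log n)^{1-\gamma}}$ does not suffice to approximate*

*(a) the maximum of $Chi$ over valid α-subcubes within $n^{2-\varepsilon}$, or*

*(b) the maximum of $Lik$ over α-subcubes within $(np)^{1-\varepsilon}$, with or without the validity requirement.*

*Both statements also hold for restricted subcubes.*

Part (b) separates the loglikelihood ratio from the score $Obs\cdot\ln(1/P)$, which stands in for it in [1] as $f_{Quad}$. Over restricted subcubes, the best single attribute approximates that score within $p$, and the best single tuple approximates it within $n$. So $f_{Quad}$ always has a $\sqrt{np}$-approximation. Under randomized ETH, the loglikelihood ratio is inapproximable within nearly the whole input size.

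## 5. Where the hardness comes from

Assign a binary vector to each attribute, and form each tuple by applying a random linear functional to these vectors. Linearly independent vectors give statistically independent attributes. On the other hand, $K$ vectors of rank $\varepsilon K$ vanish together with probability $2^{-\varepsilon K}$, where independence would predict $2^{-K}$. We show that these two situations are hard to tell apart.

**Theorem 5.1.** *Fix integers $m\ge8$ and $C\ge1$, and fix $\varepsilon\in(0,1)$. There are constants $N$, $q_0$ and $h$, with $h$ a power of two, for which the following holds. Let $q\ge q_0$ be a power of $h$, let $b\ge1$ be an integer, and put $K=Nq^m$. Given a 3-CNF formula φ with at most $bq^{m-1}$ clauses, one can deterministically construct, in time $2^{O(bq^5)}$, a list of at most $2^{bq^5}$ nonzero binary vectors of length at most $2^{bq^5}$ such that:*

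*(a) if φ is satisfiable, some $K$ members of the list span a space of dimension at most $\varepsilon K$;*

*(b) if φ is unsatisfiable, every set of at most $CK$ members is linearly independent.*

Each vector in the construction joins a polynomial on a small affine subspace to its data at one point. The main danger is a short dependency in which different polynomials on one subspace cancel each other. We prevent this by recording enough derivatives at each point. A short dependency must then spread over a constant fraction of the whole space, and from there it can be decoded into a satisfying assignment.

Holding $q$ fixed gives a consequence for codes.

**Corollary 5.2.** *Assume ETH, and fix $C\ge1$ and $\gamma\in(0,1)$. For no function $f$ can a deterministic algorithm distinguish, in time $f(k)L^{k^{1-\gamma}}$, binary linear codes of minimum distance at most $k$ from those of minimum distance greater than $Ck$. Here $L$ is the input length.*

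## 6. Conclusions

Bounding item frequencies and requiring a meaningful expected count make correlation search quasipolynomial. Under randomized ETH, neither approximation nor a different reasonable score makes it much easier. These results are worst-case, and their constants are very large. Two gaps remain.

- The lower bound has exponent $(\log n)^{1-\gamma}$ for every fixed γ, while exhaustive search has exponent $O(\log n)$. We do not rule out time $n^{o(\log n)}$.
- Our deterministic reduction to databases covers $MinP=n^{-\theta}$ only for θ < 1/2. At $MinP=5/n$ we use randomized ETH.

## Appendix A

**Proof of Observation 3.1.** A valid α-subcube has $\alpha^{D}\ge5/n$. There are therefore at most $(2p+1)^{\log_{1/\alpha}n}$ of them, and we can try them all. The subcube with no conditions has lift 1, and every valid subcube has $Obs\le n$ and $Ex\ge5$. □

**Proof of Theorem 3.2.** Choose $a\ge1$ with $\beta=2^{-a}<\alpha$. Put $C=4a/\beta$, and choose an integer $m>7/\gamma$. Given a formula with $v$ clauses, apply Theorem 5.1 with $\varepsilon/2$ in place of ε. Take the least permitted $q$ with $q^{2m-7}\ge v$, and take $b=q^{m-6}$. Then

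$$v=\Theta(q^{2m-7}),\qquad K=\Theta(q^m),\qquad K^{2-\gamma}=o(v).\tag{A.1}$$

We obtain vectors $\xi_1,\dots,\xi_p$ of length $M$, where $p,M\le2^{o(K)}$.

Let $n=10\cdot2^{aK}$, so that $p=n^{o(1)}$. Generate each tuple independently by drawing $x$ uniformly from $GF(2^a)^M$ and setting attribute $j$ to 1 exactly when $\langle\xi_j,x\rangle=0$. Rank is unchanged by field extension. Hence attributes whose vectors are linearly independent are statistically independent, and each equals 1 with probability β.

Let $P_0(\varsigma)$ be the product defining $P(\varsigma)$, with β and $1-\beta$ in place of the observed frequencies. By Bernstein's inequality, a binomial variable of mean μ deviates from μ by more than $\sqrt{2t\mu}+t$ with probability at most $2e^{-t}$. Take $t=(\ln n)^2/100=\Theta(K^2)$. There are only $(2p+1)^{CK}=e^{o(K^2)}$ subcubes with $D\le CK$. So with probability $1-o(1)$, this deviation bound holds for all of their supports. Assume that it does.

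Every attribute then has frequency $\beta+O(\ln n/\sqrt n)$. Thus all values have frequencies in $[\beta/2,1-\beta/2]$, and

$$P=P_0\left(1+O(D\ln n/\sqrt n)\right)\qquad\text{whenever }D\le CK.\tag{A.2}$$

Suppose that φ is satisfiable. Set the $K$ attributes from Theorem 5.1(a) to 1. This gives a restricted α-subcube with $Ex=10+o(1)$. Its support has mean at least $n2^{-\varepsilon aK/2}\ge n^{1-\varepsilon/2}$, and so is at least $n^{1-\varepsilon}$.

Suppose that φ is unsatisfiable. A valid subcube has $(1-\beta/2)^D\ge5/n=2^{-aK-1}$, which gives $D\le CK$. By Theorem 5.1(b), its support has mean $nP_0$. Since $D\sqrt{P_0}\le D(1-\beta)^{D/2}=O(1)$, equation (A.2) gives $|Ex-nP_0|=O(\sqrt{nP_0}\ln n)$. Consequently

$$|Obs-Ex|\le O(\sqrt{Ex}\,\ln n)+t\le(\ln n)^2\sqrt{Ex},$$

and the database is quiet.

The construction takes time $2^{O(K)}$, and the supposed algorithm takes time $2^{O(K^{2-\gamma})}$. By (A.1), together they decide φ in time $2^{o(v)}$. □

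**Proof of Corollary 3.3.** Apply Theorem 3.2 with $\varepsilon/3$. The maximum lift is at least $n^{1-\varepsilon/3}/20$ in case (a), and at most $1+(\ln n)^2$ in case (b). □

**Proof of Theorem 3.4.** If α > 1/2, take $a=1$. Otherwise take $a\ge2$ with $2^{-a}<\alpha$. Put $\beta=2^{-a}$. Apply Theorem 5.1 with $C=2$ and the given ε, choosing $m,q,b$ as in the proof of Theorem 3.2.

We use the construction of Alon, Goldreich, Håstad and Peralta [19]. For all $\ell$ and $M'$, it produces in time $\mathrm{poly}(4^\ell,M')$ a multiset of $4^\ell$ points of $GF(2)^{M'}$ on which every nonzero linear form λ satisfies $|\mathbb E(-1)^\lambda|\le M'/2^\ell$. By Fourier expansion, the fraction of these points in any affine subspace of codimension $r$ is within $M'/2^\ell$ of $2^{-r}$.

Let $n=4^\ell$ be the least power of four with $n^\theta\ge2^{aK+1}$, so that $n^\theta<2^{aK+2}$. Take $M'=aM$, and use these $n$ points as the vectors $x$ in the preceding construction. The error is $\zeta=n^{-1/2+o(1)}$.

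Each condition of an α-subcube is a system of $a$ affine equations over $GF(2)$. For $a=1$ this is immediate. For $a\ge2$ it holds because the value 0 has frequency greater than α and cannot be prescribed.

An α-subcube with $P\ge n^{-\theta}$ has $D=O(K)$, and therefore $P=(1+o(1))\beta^D$. It follows that $D\le K+3\le2K$. If φ is unsatisfiable, then $Obs/n=\beta^D\pm\zeta$, and the lift is $1+o(1)$.

If φ is satisfiable, the subcube from Theorem 5.1(a) has $P=(1+o(1))2^{-aK}\ge n^{-\theta}$ and $Obs/n\ge2^{-\varepsilon aK}-\zeta$. Its lift is $\Omega(n^{\theta(1-\varepsilon)})$, which exceeds $n^{\theta-\varepsilon}$. The running time is again $2^{o(v)}$. □

**Proof of Corollary 4.1.** Use the databases from the proof of Theorem 3.2, with $\varepsilon/3$. In case (a) some subcube has $Chi=\Omega(n^{2-2\varepsilon/3})$. In case (b) all valid subcubes have $Chi\le(\ln n)^4$. This proves the first part.

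For the second part, the inequality $x\ln(x/y)\ge x-y$ gives $Lik\ge Obs\,(\ln(Obs/Ex)-1)$. So $Lik\ge n^{1-\varepsilon/3}$ for the subcube in case (a).

Now consider case (b). The subcube with no conditions has $Lik=0$. For any other subcube, $\ln x\le x-1$ gives $Lik\le Chi/(1-P)=O(Chi)$. This is $O(\ln^4n)$ for valid subcubes, and $O(1)$ when $Obs<Ex<5$.

It remains to treat an invalid subcube with $Obs\ge Ex$. Remove its conditions one at a time until it becomes valid. The resulting subcube has $Ex<10/\beta$, so its support is $O(\ln^2n)$. The original subcube therefore has

$$Lik\le Obs\cdot\ln(1/P)=O(p\ln^2n).$$

Since $p=n^{o(1)}$, the ratio between the two cases exceeds $(np)^{1-\varepsilon}$. □

**Proof of Theorem 5.1.** We fix parameters, prove four lemmas, and then give the construction. Throughout, $q$ is large. Asymptotic notation refers to $q\to\infty$, with constants that depend only on $m,C,\varepsilon$.

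Choose $\delta\in(0,1/2)$ with binary entropy at most $\varepsilon/4$. Choose a power of two $h>2m^2/\delta$, and let $H=GF(h)\subseteq F=GF(q)$. Put

$$\sigma=\lceil q^{1-1/m}\rceil,\qquad d=4m\sigma=o(q).$$

Let $w$ be the least integer with $2^w>(m+5)\log_2q$. The *weight* of $j\in\{0,\dots,q-1\}^4$ is the total number of ones in the binary expansions of its entries. Let $J$ be the set of such $j$ with weight at most $w$. Then

$$|J|\le(4\log_2q+1)^w=q^{o(1)}.$$

The first lemma expresses φ through tests on axis-parallel lines.

**Lemma A.1.** *There is $B_0=O(b)$, and for each axis-parallel line $\ell\subset F^m$ a test on functions $\ell\to F^{B_0}$, computable in time $\mathrm{poly}(b,q)$, with the following properties.*

*(i) If φ is satisfiable, some $B_0$-tuple of polynomials of total degree at most $d$ passes every test.*

*(ii) Suppose that a $B_0$-tuple of polynomials has degree at most $d$ in each variable, and that in each direction it passes more than a fraction $4md/q$ of the tests. Then φ is satisfiable.*

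**Proof.** Fix $S\subset F$ of size σ. Repeating literals and clauses if necessary, place $b$ clauses of three literals at each point of $S^m$. The literal occurrences are indexed by $O=S^m\times[3b]$. Let ψ be a permutation of $O$ whose cycles are the sets of occurrences of the individual variables.

We can write $\psi=\psi_1\circ\cdots\circ\psi_{2m-1}$, where each $\psi_k$ changes only one fixed grid coordinate and the index in $[3b]$. To see this, write $O=S\times O'$. Form a bipartite multigraph on two copies of $O'$, with an edge from the $O'$-coordinate of each $o$ to that of $\psi(o)$. This graph is σ-regular, so by König's theorem it has a proper edge colouring by $S$. Move each $o$ along the first axis to its colour, then to its target coordinate in $O'$, and then along the first axis to its target. Apply the same argument recursively to the middle step. When only one grid coordinate remains, a single factor suffices.

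Introduce unknowns $z_k(o)\in F$ for $0\le k\le2m-1$, with the equations

$$z_k(o)=z_{k-1}(\psi_k(o))\quad(k\ge1),\qquad z_{2m-1}(o)=z_0(o).$$

These force $z_0$ to be constant on the occurrences of each variable. For a clause with occurrences $o_1,o_2,o_3$, add the equation $\prod_r(z_0(o_r)-t_r)=0$, where $t_r\in\{0,1\}$ is the value that satisfies the $r$th literal. The system is solvable exactly when φ is satisfiable, since values outside $\{0,1\}$ may be replaced arbitrarily.

There are $O(b)$ unknowns and equations per grid point. Each equation has degree at most 3. It can be attached to a grid point $c$ and an axis $i$ so that it involves only unknowns on the line through $c$ in direction $i$. Pad the lists of equations to a common length and interpolate their coefficients over $c$. This gives tuples of polynomials $\Psi_i(X;Y)$, of degree less than σ in each $X_k$ and total degree at most 3 in $Y$. For a tuple of polynomials $z$, put

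$$E_i(z)=\Psi_i\big(X;(z(X[i\to s]))_{s\in S}\big),$$

where $X[i\to s]$ replaces the $i$th coordinate by $s$. The values of $z$ on $S^m$ solve the system exactly when every $E_i(z)$ vanishes on $S^m$.

Let $Z(x)=\prod_{s\in S}(x-s)$. For a tuple $f=(z,(r_{ik})_{i,k\in[m]})$, define

$$T_i(f)=E_i(z)-\sum_kZ(X_k)\,r_{ik}.$$

The test on a line $\ell$ in direction $i$ is that $T_i(f)$ vanishes on $\ell$. It uses only the values of $f$ on $\ell$.

For (i), interpolate a solution with degree less than σ in each variable. Then $E_i(z)$ has total degree at most $d$ and vanishes on $S^m$. Dividing by $Z(X_1),\dots,Z(X_m)$ leaves remainder zero and gives quotients $r_{ik}$ of total degree at most $d$.

For (ii), $T_i(f)$ has total degree at most $m\sigma+3md\le4md$. By the Schwartz–Zippel lemma it is identically zero. Hence $E_i(z)$ vanishes on $S^m$ for every $i$. □

For a polynomial $g$ in four variables, the *Hasse derivative* $\partial^jg$ is the coefficient of $y^j$ in $g(x+y)$. For tuples it is taken componentwise. The next lemma says that the derivatives indexed by $J$ usually identify a polynomial within a short list.

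**Lemma A.2.** *Let $A$ be a set of at most $q^{m+1}$ tuples, all of the same length, of four-variable polynomials over $F$ of total degree at most $d$. Each $g\in A$ can be assigned a set of $o(q^4)$ bad points in $F^4$ so that the following holds. If $g\ne g'$ belong to $A$ and $c$ is bad for neither, then $\partial^jg(c)\ne\partial^jg'(c)$ for some $j\in J$.*

**Proof.** Identify tuples over $F$ linearly with elements of an extension field $E$. Each $g$ becomes a single polynomial over $E$. We order multi-indices and monomials lexicographically, and write $i\subseteq j$ for containment of binary digits.

Fix $j_0\in J$ of weight exactly $w$. For a polynomial $Q$ in the $2^w$ variables $Y_j$ with $j\subseteq j_0$, let $Q[g]$ be the result of substituting $\partial^jg$ for $Y_j$. If $Q$ is multilinear, then $Q[g]$ has total degree at most $2^wd<q$. Requiring $Q[g]=0$ for all $g\in A$ thus imposes at most $q^{m+5}$ homogeneous linear equations on $2^{2^w}>q^{m+5}$ coefficients. Let $Q_0$ be a nonzero solution.

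While $Q_k$ is nonconstant, let $Y_j$ be its last variable, and write

$$Q_k=Q_{k+1}Y_j+R,\tag{A.3}$$

where $Q_{k+1}\ne0$ and $R$ involve only earlier variables. This sequence ends in a nonzero constant. The *level* of $g$ is the least $k$ with $Q_{k+1}[g]\ne0$. Declare the zeros of this $Q_{k+1}[g]$ bad for $g$, and do so for every $j_0$. By Schwartz–Zippel, the fraction of points that are bad for $g$ is at most $|J|2^wd/q=o(1)$.

Suppose that $c$ is bad for neither $g$ nor $g'$, but that all their derivatives indexed by $J$ agree at $c$. Translate $c$ to the origin. Let $x^e$ be the least monomial of $\Delta=g-g'$. Then $e\notin J$, so $e$ has weight greater than $w$. Choose $j_0\subseteq e$ of weight $w$. For every $i\subseteq j_0$, Lucas's theorem shows that $\binom ei$ is odd, so the least monomial of $\partial^i\Delta$ is $x^{e-i}$.

Use the sequence belonging to this $j_0$. By symmetry, assume that the level $k$ of $g$ is at most the level of $g'$. Then $Q_k[g]=Q_k[g']=0$, while $Q_{k+1}[g]$ has a nonzero constant term. Substituting $g$ and $g'$ into (A.3) and subtracting gives

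$$0=Q_{k+1}[g]\,\partial^j\Delta+\sum_{i\subseteq j_0,\ i<j}U_i\,\partial^i\Delta$$

for some polynomials $U_i$. The first term contains $x^{e-j}$. Every monomial of the $i$th summand is at least $x^{e-i}$, which is larger. This is a contradiction. □

A *type* is a linearly independent quadruple $\tau=(\tau_1,\dots,\tau_4)$ of vectors in $H^m$. Let $\mathcal T$ be the set of types, and let $N=|\mathcal T|$. Note that $N\ge h^{4m}/2$.

**Lemma A.3.** *For every $\mathcal U\subseteq\mathcal T$ with $|\mathcal U|\ge\delta N$, there is a basis $u_1,\dots,u_m$ of $H^m$ such that each pair $u_i,u_k$ lies in the span of some member of $\mathcal U$.*

**Proof.** Call a pair of vectors *covered* if it lies in such a span. Let η be the fraction of ordered pairs that are not covered. We may assume η > 0.

For a uniformly random quadruple τ, the $h$ pairs $(\tau_1+\lambda\tau_2,\ \tau_3+\lambda\tau_4)$ with $\lambda\in H$ are uniform and pairwise independent. By Chebyshev's inequality, all of them are covered with probability at most $1/(\eta h)$. All of them are covered when $\tau\in\mathcal U$, and this has probability at least $\delta/2$. Hence $\eta\le2/(\delta h)$.

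Now choose $u_1,\dots,u_m$ independently and uniformly. They include an uncovered pair with probability at most $m^2/(\delta h)<1/2$. They are linearly dependent with probability at most $1/(h-1)<1/2$. □

In the next lemma, *low degree* means degree at most $d$ in each variable. A *coordinate plane* is a translate of the span of two axes.

**Lemma A.4.** *Let $G\subseteq F^m$ have density $\Omega(1)$, and let $y$ assign a tuple over $F$ to each point of $G$. Suppose that on each coordinate plane, some low-degree tuple of polynomials agrees with $y$ at all points of $G$ in that plane. Then a single low-degree tuple agrees with $y$ on a subset of $G$ of density $\Omega(1)$.*

**Proof.** Call $I\subseteq[m]$ *tame* if the hypothesis holds for all translates of $F^I$. All pairs are tame, and shrinking $G$ preserves tameness. We make the remaining sets tame in order of size, each time keeping a subset of density $\Omega(1)$. There are constantly many steps, and the last one proves the lemma.

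Consider the next set $I$. A constant fraction of the translates of $F^I$ meet $G$ with density at least some $\mu=\Omega(1)$. Discard the other translates. It suffices to treat each remaining one separately.

Choose three coordinates in $I$. Fixing the value of one of them gives a *slice*. There are three families $\mathcal R_1,\mathcal R_2,\mathcal R_3$ of $q$ slices each, and every slice carries a low-degree tuple that agrees with $y$. Repeatedly delete from $G$ the points of any nonempty slice whose density is below $\mu/4$. This removes density less than $3\mu/4$. From now on we consider only the nonempty slices, which have density at least $\mu/4$.

*Join* two slices of different families if their polynomials coincide on their intersection. We need two facts.

1. Each slice is joined to at least $\nu q$ slices in each other family, where $\nu=\mu/5$. Indeed, the polynomials of unjoined slices agree on at most a fraction $md/q=o(1)$ of their intersection, and they agree at all points of $G$ there.
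2. Two slices of different families with more than $d$ common neighbours in the third family are joined. Indeed, on their intersection, the difference of their polynomials vanishes identically at more than $d$ values of the third coordinate.

By fact 2, there are at most $dq^2$ triples $(R_1,R_2,R_3)$ in which $R_3$ is joined to both others but $R_1,R_2$ are unjoined. By fact 1, some $R_3$ occurs in at most $dq/\nu$ of these triples. Let $\mathcal N_1$ and $\mathcal N_2$ be its neighbours in the first two families. Each has size at least $\nu q$.

Let $\mathcal M_1$ consist of the members of $\mathcal N_1$ that are unjoined to at most $\nu^2q/4$ members of $\mathcal N_2$. Then

$$|\mathcal M_1|\ge\nu q-4d/\nu^3\ge\nu q/2.$$

Let $\mathcal M_3$ consist of the slices in $\mathcal R_3$ with at least $\nu^2q/2$ neighbours in $\mathcal N_2$. There are at least $\nu^2q^2$ joins between $\mathcal N_2$ and $\mathcal R_3$, so $|\mathcal M_3|\ge\nu^2q/2>d$.

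A member of $\mathcal M_1$ and a member of $\mathcal M_3$ have at least $\nu^2q/4>d$ common neighbours, and are therefore joined. Interpolate a low-degree tuple $f$ from $d+1$ members of $\mathcal M_3$. On each slice of $\mathcal M_1$, the tuple $f$ and the slice's own polynomials coincide at $d+1$ values of the third coordinate, so they are equal. Thus $f$ agrees with $y$ at all points of $G$ in these slices. Those points have density at least $\nu\mu/8$. □

We now return to the theorem.

*The labels.* A *window* $W$ consists of a type τ and a translate of its span over $F$. We identify the window with $F^4$ by choosing an origin and using $\tau_1,\dots,\tau_4$ as a basis. Each point of $F^m$ lies in exactly one window of each type.

We use tuples of length $B=O(b)$, divided into one part of length $B_0$ for each ordered basis $u$ of $H^m$.

- A *point label* is an array $y=(y_\kappa)$ with $y_\kappa\in F^B$, indexed by the functions $\kappa:\mathcal T\to J$.
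- A *window label* for a window $W$ of type τ is an array $g=(g_\kappa)$, indexed by the functions $\kappa:\mathcal T\setminus\{\tau\}\to J$. Each $g_\kappa$ is a $B$-tuple of polynomials on $W$ of total degree at most $d$.

For $c\in W$, the window label $g$ determines a point label $\pi_c(g)$ by

$$\pi_c(g)_{(\kappa,j)}=\partial^jg_\kappa(c),$$

where $(\kappa,j)$ extends κ by assigning $j$ to τ. We write $g_0$ and $y_0$ for the entries indexed by the zero function.

Call $g$ *admissible* if it meets the following requirement for every basis $u$ of $H^m$ and every line in $W$ parallel to some $u_i$. In the coordinates given by $u$, the $u$-part of $g_0$ must pass the test of Lemma A.1 on that line.

*The vectors.* For any $s\ge8/\varepsilon$, there are $s$ binary vectors of length at most $\varepsilon s/2$ such that every nonempty subset with sum zero has more than $\delta s$ members. To construct them, use length $\lceil\varepsilon s/4\rceil+1$. Choose each vector to differ from all sums of at most $\delta s$ earlier vectors, including the empty sum. There are at most $2^{\varepsilon s/4}$ such sums. Let $(\rho_c)_{c\in F^4}$ and $(\rho'_\tau)_{\tau\in\mathcal T}$ be such families for $s=q^4$ and $s=N$.

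Our vectors have one block of coordinates for each pair $(W,g)$ and one for each pair $(c,y)$. The list has one vector for each triple $(W,g,c)$, where $W$ is a window of some type τ, $g$ is admissible for $W$, and $c\in W$. This vector equals

- $\rho_c$ in block $(W,g)$,
- $\rho'_\tau$ in block $(c,\pi_c(g))$, and
- zero elsewhere.

A label is described by at most $B|J|^N(d+1)^4\log_2q=bq^{4+o(1)}$ bits. Enumerating all labels gives the stated bounds on size and time.

*Part (a).* Suppose that φ is satisfiable. Apply Lemma A.1(i) in the coordinates of each basis $u$, and concatenate the results into a $B$-tuple $f$ of total degree at most $d$. For $\kappa:\mathcal T\to J$, let $f_\kappa(X)$ be the coefficient of $\prod_\tau Y_\tau^{\kappa(\tau)}$ in

$$f\Big(X+\sum_{\tau\in\mathcal T}\sum_{i=1}^4Y_{\tau,i}\,\tau_i\Big).$$

Label each window $W$ by $g_\kappa=f_{(\kappa,0)}|_W$. These labels are admissible. Moreover $\partial^jg_\kappa=f_{(\kappa,j)}|_W$, so every window through a point $c$ induces the same point label, namely $(f_\kappa(c))_\kappa$.

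The $K=Nq^m$ corresponding vectors are supported on $Nq^{m-4}$ window blocks and $q^m$ point blocks. Their rank is at most

$$Nq^{m-4}\cdot\frac{\varepsilon q^4}2+q^m\cdot\frac{\varepsilon N}2=\varepsilon K.$$

*Part (b).* Let Λ be a nonempty set of at most $CK$ triples whose vectors sum to zero. We show in five steps that φ is satisfiable.

*Step 1: there is little cancellation within windows.* Call $(W,g)$ *active* if it occurs in Λ. Its block sums to zero, so it occurs in more than $\delta q^4$ triples. Hence

$$\text{the number of active pairs is at most }|\Lambda|/(\delta q^4).\tag{A.4}$$

Apply Lemma A.2 to the active labels of each window. There are at most $CK\le q^{m+1}$ of them. Call $(W,g,c)\in\Lambda$ *bad* if $c$ is bad for $g$. By (A.4), only $o(|\Lambda|)$ triples are bad.

Group the triples by the value of $(W,c,\pi_c(g))$. By Lemma A.2, each group has at most one triple that is not bad. So at least $|\Lambda|/2$ groups are singletons.

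*Step 2: a common basis.* Call $(c,y)$ *live* if some group $(W,c,y)$ has odd size. Each pair $(c,y)$ has at most $N$ groups, so at least $|\Lambda|/(2N)$ pairs are live. Block $(c,y)$ sums to zero, so a live pair has odd groups in more than $\delta N$ types.

By Lemma A.3, each live pair has a basis $u$ and, for every two axes $i\ne k$, one of these types $\tau^{ik}$ whose span contains $u_i$ and $u_k$. There are constantly many choices of these data. Hence some set $V$ of $\Omega(|\Lambda|)$ live pairs shares a single choice. We use the coordinates given by this $u$ from now on.

For each $(c,y)\in V$ and each pair of axes $i,k$, select an active $(W,g)$ of type $\tau^{ik}$ with $c\in W$ and $\pi_c(g)=y$. Call it the *$ik$-witness* of $(c,y)$.

*Step 3: the dependency is spread out.* For each axis $i$, fix some $k\ne i$. Classify the members $(c,y)$ of $V$ by their $ik$-witness together with the line through $c$ in direction $i$. A window contains $q^3$ such lines, so by (A.4) there are at most $|\Lambda|/(\delta q)$ classes for each $i$. The members of a class have distinct points $c$, because the witness and $c$ determine $y$.

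Put $\omega=\delta|V|/(2m|\Lambda|)=\Omega(1)$. Repeatedly delete the members of any nonempty class of size less than $\omega q$. This deletes at most $|V|/2$ members in total. Let $G$ be the nonempty set of points that occur in surviving members. Every axis-parallel line that meets $G$ contains at least $\omega q$ of its points. Induction on the dimension gives $|G|\ge(\omega q)^m$.

*Step 4: one label per window.* Keep one surviving member $(c,y)$ for each $c\in G$. Process the pairs of axes $i,k$ in turn. For a window $W$ of type $\tau^{ik}$, let $n_W$ be the number of remaining points in $W$, and let $s_W$ be the number of distinct $ik$-witnesses among them. By (A.4) and $|\Lambda|\le CK$, we have $\sum s_W=O(q^{m-4})$.

In each window, keep only the points with the most popular witness. Summing over nonempty windows and using Cauchy–Schwarz, the number of points kept is at least

$$\sum_W\frac{n_W}{s_W}\ \ge\ \frac{\left(\sum_Wn_W\right)^2}{q^4\sum_Ws_W}\ =\ \Omega(q^m).$$

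After all pairs have been processed, $G$ still has density $\Omega(1)$. On each coordinate plane that meets $G$, the values $y_0$ at the points of $G$ agree with $g_0$ for a single admissible label $g$, whose window contains that plane.

*Step 5: decoding.* By Lemma A.4, some low-degree tuple $f$ agrees with $y_0$ on a set $G'\subseteq G$ of density $\Omega(1)$. In each direction, a fraction $\Omega(1)$ of the lines contain more than $d$ points of $G'$. On such a line, $f$ equals the restriction of $g_0$ for an admissible $g$, since both have degree at most $d$ there. The $u$-part of $f$ therefore passes the test on that line. Since $4md/q=o(1)$, Lemma A.1(ii) shows that φ is satisfiable. □

**Proof of Corollary 5.2.** We may take $C$ to be an integer. Apply Theorem 5.1 with $\varepsilon=1/2$ and $m>7/\gamma$. Hold $q$ fixed, and for a formula with $v$ clauses take $b=\lceil v/q^{m-1}\rceil$. Use the vectors as the columns of a parity-check matrix, and put $k=K$. The code has minimum distance at most $k$ if φ is satisfiable, and greater than $Ck$ otherwise.

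The input length is $2^{O(bq^5)}$. The supposed algorithm would decide φ in time

$$O_q(1)\cdot2^{O(vq^{6-m}K^{1-\gamma})}\le O_q(1)\cdot2^{O(v/q)},$$

where the constant in the exponent does not depend on $q$. Taking $q$ large contradicts ETH. □
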